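# The Rank of Optimal Solutions for the COLORING Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The space needed to store a solution of COLORING's semidefinite relaxation as a list of vectors is governed by its rank. For dense graphs with $n$ nodes, Pataki's bound allows rank proportional to $n$. We ask whether such ranks occur when the graph has a coloring with few colors. We show that for $k\ge3$ every $k$-colorable graph has an optimal solution of rank at most $(1-2/k)n+1$. Whenever $n\ge 3k$ is a multiple of $k$, we give a $k$-colorable graph whose only optimal solution has rank $(1-2/k)n$.

We also bound the rank by the value of the program. If the vector chromatic number is at most $\kappa$, then rank $\min\{(1-1/\kappa)n+2,\ 7\sqrt{\kappa-2}\,n+3\}$ suffices. For $2<\kappa\le3$, the coefficient of $n$ in the second bound is best possible up to a constant factor.

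## 1 Introduction

Karger, Motwani, and Sudan [11] relax graph COLORING by assigning a unit vector to each node and minimizing the largest inner product across an edge. The relaxation is a semidefinite program in the Gram matrix of the vectors. A solution of rank $r$ can be written down with $nr$ numbers, so low-rank solutions are the natural goal of a space-efficient algorithm.

For a graph with $n$ nodes and $m$ edges, the bound of Barvinok [1] and Pataki [17] gives an optimal solution whose rank satisfies $r(r+1)\le 2(n+m)$. Laurent and Varvitsiotis [14] show that the treewidth plus one is also an upper bound. Both bounds are $\Theta(n)$ for dense graphs.

Approximate solutions can be much smaller. For $k$-colorable graphs with $k$ fixed, Klein and Lu [13] compute an $\epsilon$-optimal solution by combining $\tilde O(\epsilon^{-2})$ solutions of MAXCUT's relaxation, each of rank $O(\sqrt n)$. They point out that on dense graphs the resulting rank is below Pataki's bound when $\epsilon$ is constant. Random projection [9] gives rank $O(\epsilon^{-2}\log n)$.

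Their observation has two possible explanations. The saving might come entirely from allowing an error. Or Pataki's bound might be weak for graphs with few colors. After all, a $k$-coloring is itself a feasible solution of rank $k-1$, and a bipartite graph has an optimal solution of rank one however dense it is. This suggests the following question.

> How large a rank can be needed for an exactly optimal solution on a $k$-colorable graph?

The familiar examples do not settle it. Complete graphs need rank $n-1$, but they also need $n$ colors. Replacing their edges by paths of length three gives 3-colorable graphs, but the rank is then only of order the square root of the number of nodes. Godsil, Roberson, Rooney, Šámal, and Varvitsiotis [7, 8] prove that the optimal solution is unique for several families, including Kneser graphs. A Kneser graph of bounded vector chromatic number has rank $O(\log n)$. Mirka, Smedira, and Williamson [16] study when an actual coloring is the unique optimum of such a program. For MAXCUT, Bhardwaj and Narayanan [2] recently showed that unweighted graphs attain every rank that Pataki's bound allows, which there is $O(\sqrt n)$. We know of no earlier example of linear rank with a bounded number of colors.

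In this paper we show that the answer is $(1-2/k)n$, up to an additive term of at most $k$, for $k\ge3$ and $n\ge3k$. In particular the worst-case rank jumps from $1$ to about $n/3$ between two and three colors. We then show how this jump is filled in when the number of colors is replaced by the vector chromatic number.

## 2 Overview

All graphs have at least one edge. A *$\theta$-solution* for $G$ is an assignment of unit vectors $u_i$ to the nodes such that $u_i^Tu_j\le-\theta$ for every edge $ij$. We identify a solution with its Gram matrix. Let $\theta(G)$ be the largest $\theta$ for which a $\theta$-solution exists. The *vector chromatic number* is $\chi_v(G)=1+1/\theta(G)$, and it is at most the chromatic number [11]. Let $R(G)$ be the least rank of an optimal solution.

### 2.1 Graphs with few colors

**Theorem 1** Let $k\ge3$.

- Every $k$-colorable graph $G$ with $n$ nodes has $R(G)\le(1-2/k)n+1$.
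- For every $N\ge3$ there is a $k$-colorable graph $G_{k,N}$ with $kN$ nodes that has exactly one optimal solution. The rank of that solution is $(k-2)N$.

Adding isolated nodes shows that the worst case is at least $(k-2)\lfloor n/k\rfloor$ for all $n\ge3k$. It is therefore determined to within one when $k=3$ or when $k$ divides $n$.

The graph $G_{k,N}$ has $\binom{k-1}{2}N^2+(k-2)N$ edges. As $N$ grows, the ratio of its rank to Pataki's bound tends to $\sqrt{(k-2)/(k-1)}$.

### 2.2 Graphs with small vector chromatic number

The upper bound of Theorem 1 comes from a large induced bipartite subgraph. A graph with $\chi_v\le3$ need not have one, since all its independent sets can have size $o(n)$ [6]. The next upper bound needs a different argument.

**Theorem 2** Every graph $G$ with $n$ nodes and $\chi_v(G)\le\kappa$ has
$$R(G)\le\min\left\{(1-1/\kappa)\,n+2,\ \ 7\sqrt{\kappa-2}\;n+3\right\}.$$
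For every $2<\kappa\le3$ and $n\ge2$, some 3-colorable graph $G$ with $n$ nodes and $\chi_v(G)\le\kappa$ has $R(G)\ge\frac17\sqrt{\kappa-2}\;n-2$.

Thus, for large $n$, the worst-case ratio $R(G)/n$ is $\Theta(\sqrt{\kappa-2})$ when $\kappa$ is near two. Together with Theorem 1, we see that it is $1-\Theta(1/\kappa)$ when $\kappa$ is large. We do not determine the constants in these two expressions.

### 2.3 Approximate solutions and MAXCUT

The last two results concern the form of the solutions computed in [13]. An $\epsilon$-optimal solution is in particular a $(\theta(G)-\epsilon)$-solution.

**Theorem 3** Let $N\ge3$ and $0<\epsilon\le1/24$. Every $(\theta(G_{3,N})-\epsilon)$-solution for $G_{3,N}$ has rank $\Omega(\min\{N,\sqrt{N/\epsilon},\epsilon^{-2}\})$.

So 3-colorable graphs can need linear rank at accuracy $1/n$, and rank $\Omega(\epsilon^{-2})$ once $n\ge\epsilon^{-3}$.

**Theorem 4** For every graph $G$ with $n$ nodes there are nonnegative edge weights with the following property. Some optimal solution for COLORING is the average of $O(1+R(G)/\sqrt n)$ optimal solutions for the weighted MAXCUT relaxation, each of rank $O(\sqrt n)$.

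Rank is subadditive. By Theorems 1 and 4, the number of rank-$O(\sqrt n)$ MAXCUT solutions that must be combined to reach the exact optimum is therefore $\Theta(\sqrt n)$ in the worst case, already for 3-colorable graphs.

### 2.4 Outline

Section 3 contains two facts about matrices. Sections 4 and 5 prove the two halves of Theorem 1, and Sections 6 and 7 prove the two halves of Theorem 2. Theorems 3 and 4 are proved in Sections 8 and 9.

## 3 Preliminaries

We write $X\succeq0$ when $X$ is symmetric and positive semidefinite, and $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. The all-ones vector is $\vec1$, the all-ones matrix is $J$, and $\otimes$ is the Kronecker product. Norms are Euclidean. For vectors in the plane, $a\times b$ is the determinant with columns $a$ and $b$. Recall that if $A,B\succeq0$ then $A\bullet B\ge0$, with equality only if $AB=0$.

Let $k\ge3$. A pair $\{i,j\}$ of distinct indices in $\{1,\dots,k\}$ is *short* if $|i-j|=1$, *closing* if it is $\{1,k\}$, and *full* otherwise.

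**Lemma 1** Let $Q$ be a symmetric $k\times k$ matrix that vanishes on all full pairs. Suppose $Qv=0$, where $v$ has no zero entry. Let $c_{ij}=-Q_{ij}v_iv_j$. Suppose every $c_{i,i+1}$ is positive and
$$c_{1k}\ \ge\ -\Big(\sum_{1\le i<k}1/c_{i,i+1}\Big)^{-1}.$$
Then $Q\succeq0$. Its rank is $k-2$ if equality holds, and $k-1$ otherwise.

**Proof** Write $z_i=v_if_i$. Since $Qv=0$,
$$z^TQz=\sum_{1\le i<k}c_{i,i+1}(f_i-f_{i+1})^2+c_{1k}(f_1-f_k)^2 .$$
By the Cauchy–Schwarz inequality the first sum is at least $(f_1-f_k)^2/\sum_i(1/c_{i,i+1})$. Equality holds exactly when $c_{i,i+1}(f_i-f_{i+1})$ does not depend on $i$, which defines a two-dimensional space. If the hypothesis holds with equality, this space is the kernel. Otherwise a kernel vector must also have $f_1=f_k$, so $f$ is constant. $\square$

**Lemma 2** Let each of $A$ and $B$ be the Gram matrix of a sequence of $k$ vectors in which consecutive vectors are linearly independent. If $H$ is tridiagonal and $AH=HB=0$, then $H=0$.

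**Proof** Each column of $H$ is a linear dependency of the first sequence, and each row is one of the second. Suppose the first $i-1$ rows and columns vanish. Then row $i$ and column $i$ are supported on positions $i$ and $i+1$, so they vanish too. $\square$

## 4 A rank-reduction step for $k$-colorable graphs

The following step uses the fact that the edge constraints are one-sided. For $T=\emptyset$ it is the usual sign argument for the exactness of a semidefinite relaxation (see e.g. [12]).

**Lemma 3** Suppose deleting the node set $T$ makes $G$ bipartite. If $G$ has a $\theta$-solution, then it has one of rank at most $|T|+1$.

**Proof** Let $P$ be the orthogonal projection onto the span of $\{u_i:i\in T\}$. Let $\sigma_i=\pm1$ according to the side of $i$ in $G-T$, and let $\sigma_i=1$ on $T$. Replace each $u_i$ by the unit vector
$$\big(Pu_i,\ \sigma_i\|u_i-Pu_i\|\big).$$
An edge with an end in $T$ keeps its inner product. On any other edge $ij$ the new inner product is
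$$(Pu_i)^TPu_j-\|u_i-Pu_i\|\,\|u_j-Pu_j\|\le u_i^Tu_j .\qquad\square$$

Taking $T$ to be all color classes but the two largest proves the first half of Theorem 1.

## 5 The extremal graphs

The nodes of $G_{k,N}$ are the pairs $(i,\alpha)$ with $1\le i\le k$ and $1\le\alpha\le N$. Nodes $(i,\alpha)$ and $(j,\beta)$ are adjacent in exactly the following cases.

- $\{i,j\}$ is short and $\alpha=\beta$.
- $\{i,j\}$ is closing and $\alpha\ne\beta$.
- $\{i,j\}$ is full.

The first coordinate is a proper $k$-coloring. We construct a solution of rank $(k-2)N$ and a dual certificate, and then prove uniqueness. Certifying uniqueness by a positive-semidefinite *stress matrix* is Connelly's method [4], applied to vector colorings in [7]. The matrix $Y$ below is a rescaling of the stress matrix of a Cauchy polygon [4].

### 5.1 Two chains in the plane

For $0\le t\le\pi/12$, let $\xi=0$ if $k$ is odd and $\xi=2t$ if $k$ is even. Define $\Psi\in(\pi/2,2\pi/3]$, $s$, and $\phi\in[0,\pi/4]$ by
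$$\cos\Psi=-\frac{\cos\xi}{N-1},\qquad s=\frac{\sin\xi}{(N-1)\sin\Psi},\qquad \sin2\phi=\frac{2\sin2t}{1+s}.$$
Note that $(N-1)\sin\Psi\ge\sqrt3$. Hence $0\le s<0.3$ and $\phi\ge t$. We choose $t>0$ so that
$$2t+2(k-2)\phi=\Psi. \tag{1}$$
Such a $t$ exists by continuity. At $t=0$ the left side is zero. At $t=\pi/12$ it is at least $2\pi/3$, because $\phi=\pi/4$ for odd $k$, and $2\phi>\pi/4$ for even $k\ge4$.

Let $\phi_1=\phi_k=t$, and let $\phi_i=\phi$ for $1<i<k$. Define
$$\rho_i=\cos\phi_i,\qquad \psi_i=\phi_i+\phi_{i+1},\qquad \omega_i=\psi_1+\dots+\psi_{i-1}.$$
By (1) we have $\omega_k=\Psi$ and $0<\psi_i\le\pi/3$.

Let $a_i$ be the vector in the plane with length $\rho_i$ and polar angle $\omega_i$. Let $b_i$ have length $\rho_i$ and polar angle $(-1)^i\phi_i$. The two chains take steps of the same sizes, but the first always turns the same way and the second zigzags. Their Gram matrices $A$ and $B$ satisfy
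$$A_{ij}=B_{ij}\quad\text{for }|i-j|\le1,\qquad B_{1k}=-(N-1)A_{1k}>0. \tag{2}$$

Let $\tau=\frac14\sin2\phi$ and $h_i=\sin\phi_i\cos\phi_i$. Then $h_1=h_k=(1+s)\tau$, and $h_i=2\tau$ otherwise. The coordinates of $b_i$ are $x_i=\rho_i^2$ and $y_i=(-1)^ih_i$. For both parities of $k$ we have $\sum_i y_i=0$. Put
$$\kappa=\sum_ix_i>1,\qquad\theta=1/(\kappa-1).$$

### 5.2 The solution

Let $Y$ be the symmetric $k\times k$ matrix that vanishes on full pairs and has
$$Y_{i,i+1}=-\frac{\tau}{\rho_i\rho_{i+1}\sin\psi_i},\qquad Y_{1k}=\frac{\tau}{\rho_1\rho_k\sin\Psi}.$$
Its diagonal is determined by requiring $\sum_jY_{ij}A_{ij}=0$ for every $i$. Let $Y'$ agree with $Y$ except that $Y'_{1k}=Y'_{k1}=-Y_{1k}/(N-1)$. Let $Z=I-Y'-J/\kappa$, and let $e=(1,0)^T$.

**Lemma 4** For every $i$,
$$\sum_jY_{ij}a_j=0\qquad\text{and}\qquad\sum_jY'_{ij}b_j=b_i-e. \tag{3}$$
Moreover $Y$ and $Z$ are positive semidefinite of rank $k-2$, and $AY=BZ=0$.

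**Proof** We check the first identity by taking its inner and cross products with $a_i$. The inner product vanishes by the choice of $Y_{ii}$. In the cross product, the successor of $i$ in the cyclic order $1,\dots,k$ contributes $-\tau$ and the predecessor contributes $\tau$.

We check the second identity in the same way with $b_i$. By (2) we have $\sum_jY'_{ij}B_{ij}=0$, and also $b_i^T(b_i-e)=0$. In the cross product, each short pair containing $i$ contributes $(-1)^i\tau$. For $i\in\{1,k\}$ the closing pair contributes $(-1)^is\tau$. The total is $(-1)^ih_i=b_i\times(b_i-e)$. This proves (3), and hence $AY=0$.

Let $\omega_i'=\omega_i-\Psi/2$. We apply Lemma 1 to $Y$ with $v_i=\rho_i\cos\omega'_i>0$, which is a kernel vector by (3). Then
$$\frac1{c_{i,i+1}}=\frac{\tan\omega'_{i+1}-\tan\omega'_i}{\tau},\qquad-\frac1{c_{1k}}=\frac{\tan\omega'_k-\tan\omega'_1}{\tau}.$$
This is the case of equality, so $Y\succeq0$ has rank $k-2$.

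Let $W=I-Y'$. By (3), $Wx=\vec1$ and $Wy=0$. We apply Lemma 1 to $W$ with $v=y$. Now
$$\frac1{c_{i,i+1}}=\frac{\cot\phi_i+\cot\phi_{i+1}}{\tau},\qquad c_{1k}=\frac{(-1)^k\tau\sin^2t}{(N-1)\sin\Psi}.$$
For even $k$ the hypothesis clearly holds strictly. For odd $k$ we have $\sin t\cos t=\frac12\sin\phi\cos\phi$ and $t\le\phi$, so $\sin t\le\frac12\sin\phi$. Therefore
$$\sin^2t\,\big(2\cot t+2(k-2)\cot\phi\big)\le2t+\frac{(k-2)\phi}{2}\le\frac\pi6+\frac\Psi4<\sqrt3\le(N-1)\sin\Psi,$$
and again it holds strictly. So $W\succeq0$ has rank $k-1$.

Since $Z=W-(Wx)(Wx)^T/(x^TWx)$, the Cauchy–Schwarz inequality for the form $W$ shows that $Z\succeq0$, with kernel spanned by $x$ and $y$. Thus $Z$ has rank $k-2$ and $BZ=0$. $\square$

Let $\Sigma=(NI-J)/(N-1)$ be the Gram matrix of a regular simplex with $N$ vertices. Define
$$X^*=(1+\theta)\,(Z\otimes J+Y\otimes\Sigma).$$
The matrices $J$ and $\Sigma$ have orthogonal ranges. Hence $X^*\succeq0$ has rank $(k-2)+(k-2)(N-1)=(k-2)N$.

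Since $(1+\theta)/\kappa=\theta$, the entry of $X^*$ at $(i,\alpha),(j,\beta)$ is
$$-\theta+(1+\theta)\cdot\begin{cases}(I-Y'+Y)_{ij}&\text{when }\alpha=\beta,\\ \big(I-Y'-Y/(N-1)\big)_{ij}&\text{when }\alpha\ne\beta.\end{cases}$$
This equals $1$ on the diagonal and $-\theta$ on every edge. So $X^*$ is a $\theta$-solution.

### 5.3 The certificate

Define
$$\Omega=B\otimes(J/N)+A\otimes(I-J/N).$$
Clearly $\Omega\succeq0$, and $\Omega X^*=0$ by Lemma 4.

**Lemma 5** The off-diagonal entries of $\Omega$ are positive on the edges of $G_{k,N}$ and zero elsewhere.

**Proof** The entry at $(i,\alpha),(j,\beta)$ is $(B_{ij}+(N-1)A_{ij})/N$ when $\alpha=\beta$, and $(B_{ij}-A_{ij})/N$ when $\alpha\ne\beta$. By (2) it vanishes on non-edges. On the edges of a short pair it is $A_{i,i+1}>0$.

Now let $j\ge i+2$. Let $\omega=\omega_j-\omega_i$, and let $\zeta$ be the angle between $b_i$ and $b_j$. Then $\zeta\le\phi_i+\phi_j<\omega\le\Psi$, so $B_{ij}>A_{ij}$. This handles the edges with $\alpha\ne\beta$.

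It remains to show that $\cos\zeta+(N-1)\cos\omega>0$ when $\{i,j\}$ is full. This is clear if $\omega\le\pi/2$. Otherwise let $\Delta=\Psi-\omega>0$. The triangle inequality, applied through $b_1$ and $b_k$, gives $\zeta\le\xi+\Delta$. Hence $\cos\zeta\ge\cos\xi-\Delta$. The sine is at least $\sqrt3/2$ on $[\omega,\Psi]$, so
$$(N-1)\cos\omega\ge(N-1)\cos\Psi+\sqrt3\,\Delta=-\cos\xi+\sqrt3\,\Delta .$$
The sum is at least $(\sqrt3-1)\Delta>0$. $\square$

### 5.4 Uniqueness

**Lemma 6** $X^*$ is the only $\theta$-solution for $G_{k,N}$.

**Proof** Let $X$ be a $\theta$-solution. By Lemma 5,
$$0\le\Omega\bullet X\le\Omega\bullet X^*=0 .$$
Hence $\Omega X=0$, and $X$ equals $-\theta$ on every edge. So $D=X-X^*$ satisfies $\Omega D=D\Omega=0$ and vanishes on the diagonal and on the edges.

View $D$ as a $k\times k$ array of $N\times N$ blocks $D_{ij}$. The blocks of full pairs are zero, and $D_{1k}$ is diagonal, say with entries $\gamma_\alpha$. For $p,q\in\mathbb R^N$ let $D[p,q]$ be the $k\times k$ matrix with entries $p^TD_{ij}q$. From $\Omega D=0$ we get
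$$A\,D[p,q]=0\ \text{ if }p\perp\vec1,\qquad B\,D[p,q]=0\ \text{ if }p\parallel\vec1 .$$
The corresponding identities hold for $q$, with multiplication on the right.

Let $e_\alpha$ denote the standard basis vectors. Since $e_\alpha-e_\beta\perp\vec1$,
$$A\bullet D[e_\alpha,e_\alpha]=A\bullet D[e_\beta,e_\alpha]=A\bullet D[e_\beta,e_\beta].$$
The left side is $2A_{1k}\gamma_\alpha$, and $A_{1k}\ne0$. Therefore $D_{1k}=\gamma I$ for a single number $\gamma$. Let $c=\gamma/Y_{1k}$.

Take an orthonormal basis $p_1,\dots,p_N$ with $p_1\parallel\vec1$. For $\alpha\ne\beta$ the matrix $D[p_\alpha,p_\beta]$ is tridiagonal, so it is zero by Lemma 2. For $\alpha>1$ the matrix $D[p_\alpha,p_\alpha]-cY$ is tridiagonal, so it is zero as well.

The sum of all the $D[p_\alpha,p_\alpha]$ has entries $\operatorname{tr}D_{ij}$, which vanish except on the closing pair. Also $D[p_1,p_1]_{1k}=\gamma$. It follows that
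$$D[p_1,p_1]=-(N-1)\,c\,Y'.$$
This matrix is annihilated by $B$, whereas $BY'\ne0$ by (3). So $c=0$, and $D=0$. $\square$

Every optimal solution is a $\theta$-solution, so $X^*$ is the unique optimum. This completes the proof of Theorem 1.

## 6 The rank bound from the vector chromatic number

We first show that if dimension $r$ is too small, then some weighted subgraph is in equilibrium and spans all $r$ dimensions. The proof adapts the principle that a rank-deficient local optimum of a factored semidefinite program is globally optimal [3, 10].

**Lemma 7** Suppose $G$ has a $\theta$-solution but has none in $\mathbb R^r$, where $r\ge1$. Let $\delta>0$. Then there are unit vectors $u_i\in\mathbb R^r$, edge weights $w_{ij}\ge0$, and an edge $ab$ of positive weight, with the following properties.

1. For every node $i$, the vector $\sum_jw_{ij}u_j$ is a multiple of $u_i$.
2. Every edge $ij\ne ab$ of positive weight has $-\theta<u_i^Tu_j\le-\theta+\delta$.
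3. Let $S$ be the set of ends of edges of positive weight. Then $\{u_i:i\in S\}$ spans $\mathbb R^r$.

**Proof** By deleting edges, we may assume that $G-ab$ has a $\theta$-solution in $\mathbb R^r$ for some edge $ab$. Write $X_{ij}=u_i^Tu_j$. For a large number $K$, choose unit vectors in $\mathbb R^r$ that minimize
$$\Phi=X_{ab}+K\sum_{ij\ne ab}\max\{X_{ij}+\theta,0\}^3 ,$$
where the sum is over edges. Let $w_{ij}=\partial\Phi/\partial X_{ij}$. The first property is the first-order condition for a minimum.

The minimum is at most $1$. Hence $X_{ij}+\theta\le(2/K)^{1/3}$ on all edges other than $ab$, which gives the second property for large $K$.

By compactness there is an $\eta>0$, independent of $K$, such that every configuration in $\mathbb R^r$ has an edge with $X_{ij}\ge-\theta+\eta$. For large $K$ that edge must be $ab$. So $X_{ij}>-\theta$ on every edge of positive weight.

Suppose a unit vector $v\in\mathbb R^r$ is orthogonal to all $u_i$ with $i\in S$. Given numbers $z_i$, replace $u_i$ by $\cos(tz_i)u_i+\sin(tz_i)v$ for each $i\in S$. Edges of weight zero change $\Phi$ by $O(|t|^3)$. The coefficient of $t^2$ in $\Phi$ is therefore
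$$\sum_{ij}w_{ij}\Big(z_iz_j-\tfrac12(z_i^2+z_j^2)X_{ij}\Big).$$
There is no linear term, so this coefficient is nonnegative.

Let $z$ run over the coordinates of the vectors of a $\theta$-solution $\bar X$, and add the resulting inequalities. We obtain $\sum_{ij}w_{ij}(\bar X_{ij}-X_{ij})\ge0$. But $\bar X_{ij}\le-\theta<X_{ij}$ whenever $w_{ij}>0$. This contradiction proves the third property. $\square$

The equilibrium condition makes the coordinates of the vectors nearly eigenvectors of a random walk. We bound their number by estimating how often the walk returns to its start, using the standard local-time argument for submartingales.

**Lemma 8** Suppose $G$ has $n$ nodes and has a $\theta$-solution, but has none in $\mathbb R^r$. Assume $0<\theta<1$ and $r\ge3$. Let $\sigma=\sqrt{1-\theta^2}$. Then for every integer $T\ge1$,
$$r-2\le\frac{n-2}{1+\theta}\qquad\text{and}\qquad r-2\le\frac{1+2T(1-\theta)}{1-\theta^{2T}}\,\sigma n .$$

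**Proof** Apply Lemma 7 with $\delta<\theta$, and let $c=\theta-\delta$. Let $S'=S\setminus\{a,b\}$. For $i\in S'$ define $d_i=\sum_jw_{ij}$ and $p_{ij}=w_{ij}/d_i$. By the first two properties,
$$\sum_{j\in S}p_{ij}u_j=-\theta_iu_i\qquad\text{for some }\theta_i\in[c,\theta]. \tag{4}$$
Let $P=(p_{ij})_{i,j\in S'}$. This matrix is substochastic, and it is self-adjoint for the inner product weighted by the $d_i$. Its eigenvalues therefore lie in $[-1,1]$.

For $v$ orthogonal to $u_a$ and $u_b$, let $f_i=v^Tu_i$ for $i\in S'$. By the third property these vectors $f$ form a space of dimension at least $r-2$. By (4) they satisfy $(Pf)_i=-\theta_if_i$, so their Rayleigh quotients are at most $-c$. Thus $P$ has at least $r-2$ eigenvalues that are at most $-c$.

The trace of $P$ is zero. Hence $(r-2)c\le(n-2)-(r-2)$, and letting $\delta\to0$ gives the first bound.

For the second bound fix $o\in S'$. Let $g_i\in[0,1]$ be the distance from $u_i$ to the line spanned by $u_o$. By (4) and the triangle inequality, every $i\in S'$ satisfies
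$$\sum_{j\in S}p_{ij}g_j\ge c\,g_i\ge g_i-(1-c).$$
At $i=o$ we have more: $g_o=0$, and $g_j\ge\sigma$ whenever $p_{oj}>0$.

Run the walk with transition probabilities $p_{ij}$ from $o$ for $2T$ steps, stopping it at $a$ and $b$. The expected change of $g$ in a step is always at least $-(1-c)$, and it is at least $\sigma$ in a step from $o$. The total change is at most $1$. Therefore
$$\sigma\sum_{0\le t<2T}(P^t)_{oo}\le1+2T(1-c).$$
Sum this over $o$ and discard the odd values of $t$, whose terms are nonnegative. For even $t$ we have $\operatorname{tr}P^t\ge(r-2)c^t$. Thus
$$\sigma\,(r-2)\,\frac{1-c^{2T}}{1-c^2}\le n\,\big(1+2T(1-c)\big).$$
Letting $\delta\to0$ gives the second bound. $\square$

We can now prove the upper bound of Theorem 2. It increases with $\kappa$, so we may take $\kappa=\chi_v(G)$. It is at least $3$, so we may assume $R(G)\ge4$. Then $G$ is not bipartite, and $\theta=\theta(G)<1$.

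Apply Lemma 8 with $r=R(G)-1$. Since $1/(1+\theta)=1-1/\kappa\ge\frac12$, the first inequality gives $R(G)\le(1-1/\kappa)n+2$.

The other bound is trivial for $\kappa>3$, so let $\theta\ge\frac12$. Take $T=\lceil1/(2-2\theta)\rceil$. Then $1\le2T(1-\theta)\le2$, so $\theta^{2T}\le\exp(-1)$. Also $\sigma^2\le2(1-\theta)\le2(\kappa-2)$. Hence
$$R(G)-3\le\frac{3\sqrt2}{1-\exp(-1)}\sqrt{\kappa-2}\;n\le7\sqrt{\kappa-2}\;n .$$

## 7 Graphs with vector chromatic number near two

For $\ell\ge1$ and $N\ge3$ define $H_{\ell,N}$ as follows. Take $N$ disjoint paths with $2\ell$ edges each. Join the first node of each path to the last node of every other path.

The graph has $(2\ell+1)N$ nodes, and $H_{1,N}=G_{3,N}$. Coloring every path $1,3,1,3,\dots,1,3,2$ shows that it is 3-colorable. By continuity there is an angle $0<\nu<\pi/(2\ell)$ such that
$$\cos\nu=\sin^2(\ell\nu)+\frac{\cos^2(\ell\nu)}{N-1}. \tag{5}$$

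**Lemma 9** $\theta(H_{\ell,N})\ge\cos\nu$ and $R(H_{\ell,N})\ge N-1$.

**Proof** Let $s_1,\dots,s_N$ be unit vectors with Gram matrix $\Sigma$, and let $v$ be a unit vector orthogonal to them. For $0\le j\le2\ell$, give node $j$ of path $\alpha$ the vector
$$(-1)^j\big(\cos((\ell-j)\nu)\,s_\alpha+\sin((\ell-j)\nu)\,v\big).$$
By (5), every edge has inner product $-\cos\nu$.

Now take any $(\cos\nu)$-solution, for instance an optimal solution. Write the vectors at the two ends of path $\alpha$ as $x_\alpha+y_\alpha$ and $x_\alpha-y_\alpha$. If we negate every second vector on the path, consecutive vectors make an angle of at most $\nu$. So the ends make an angle of at most $2\ell\nu$, and $\|y_\alpha\|\le\sin(\ell\nu)$.

For $\alpha\ne\beta$, the average inner product on the two edges between paths $\alpha$ and $\beta$ is
$$x_\alpha^Tx_\beta-y_\alpha^Ty_\beta . \tag{6}$$
Hence $x_\alpha^Tx_\beta\le-\cos\nu+\sin^2(\ell\nu)<0$.

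It follows that $x_1,\dots,x_{N-1}$ are linearly independent. Indeed, a dependency equates two nonnegative combinations with disjoint supports. Their inner product is at most zero, so both combinations vanish. Taking inner products with $x_N$ then shows that all coefficients are zero. $\square$

Given $2<\kappa\le3$, let $\nu_0=\arccos(1/(\kappa-1))\le\pi/3$ and $\ell=\lceil\pi/(2\nu_0)\rceil$. Then $\nu<\nu_0$, so $\chi_v(H_{\ell,N})\le\kappa$. Since $\nu_0^2\ge2(1-\cos\nu_0)\ge\kappa-2$,
$$2\ell+1\le\frac{\pi}{\nu_0}+3\le\frac{2\pi}{\nu_0}\le\frac7{\sqrt{\kappa-2}}.$$
Take $N=\lfloor n/(2\ell+1)\rfloor$ and add isolated nodes. If $N\ge3$, Lemma 9 gives the lower bound of Theorem 2. If $N<3$, that bound is less than one, and a graph with a single edge will do.

## 8 Approximate solutions

We prove Theorem 3. Take $\ell=1$ and $\theta=\cos\nu$ in the previous section. By (5) we have $1-\theta-\theta^2<0$, so $\theta>0.6$.

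By Lemma 9 it suffices to consider a $(\theta-\epsilon)$-solution in $\mathbb R^r$. Define $x_\alpha$ and $y_\alpha$ as before. The vector at the middle node of path $\alpha$ has inner product at most $-(\theta-\epsilon)$ with $x_\alpha$. Therefore $\|x_\alpha\|\ge\theta-\epsilon\ge\frac12$ and $\|y_\alpha\|^2\le1-(\theta-\epsilon)^2$. By (6),
$$x_\alpha^Tx_\beta\le-\theta+\epsilon+1-(\theta-\epsilon)^2\le3\epsilon\qquad\text{for }\alpha\ne\beta.$$
So the Gram matrix $C$ of the normalized vectors $x_\alpha/\|x_\alpha\|$ has off-diagonal entries at most $s=12\epsilon\le\frac12$.

We finish with the linear-programming bound for spherical codes [5], using a cubic of Levenshtein's type [15]. Assume $r<1/(2s^2)$, and let $a=\min\{1,1/(rs)\}$. Then $a\ge2s$. The polynomial
$$f(z)=(z-s)(z+a)^2=z^3+(2a-s)z^2+a(a-2s)z-a^2s$$
is nonpositive for $z\le s$, and $f(1)\le4$.

The sums $\sum C_{\alpha\beta}$ and $\sum C_{\alpha\beta}^3$ are nonnegative, because entrywise powers of $C$ are positive semidefinite. Also $\sum C_{\alpha\beta}^2\ge N^2/r$, because $C$ has trace $N$ and rank at most $r$. Using $a^2s\le a/r$, we obtain
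$$4N\ge\sum_{\alpha,\beta}f(C_{\alpha\beta})\ge N^2\Big(\frac{2a-s}{r}-a^2s\Big)\ge\frac{N^2a}{2r}.$$
Thus $N\le8\max\{r,r^2s\}$. In every case,
$$r\ge\min\Big\{\frac N8,\ \sqrt{\frac N{96\epsilon}},\ \frac1{288\epsilon^2}\Big\}.$$

## 9 Exact solutions as averages of MAXCUT solutions

We prove Theorem 4. The feasible matrices for MAXCUT's relaxation are the $X\succeq0$ with unit diagonal. Let $\rho=\sqrt{2n+2}$. The next lemma is Pataki's counting argument [17], applied with both a lower and an upper bound on the matrix.

**Lemma 10** Every feasible $n\times n$ matrix of rank $r$ is the average of two feasible matrices of rank at most $r/2+\rho$.

**Proof** Write the matrix as $UU^T$, where $U$ is $n\times r$. Consider the symmetric matrices $S$ such that $0\preceq S\preceq I$, the trace of $S$ is $r/2$, and every diagonal entry of $USU^T$ is $\frac12$. They form a compact convex set containing $I/2$. Let $S$ be an extreme point.

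Suppose $S$ has $c$ eigenvalues strictly between $0$ and $1$. Then $c(c+1)/2\le n+1$. Otherwise a nonzero symmetric matrix supported on the corresponding eigenvectors would satisfy the $n+1$ homogeneous constraints, and a small multiple of it could be both added to and subtracted from $S$. So $c\le\rho$.

By the trace constraint, each of the eigenvalues $0$ and $1$ has multiplicity at most $r/2$. The matrices $2USU^T$ and $2U(I-S)U^T$ are therefore as required. $\square$

Start from an optimal solution $X$ for COLORING of rank $R(G)$. After $j$ rounds of splitting, $X$ is the average of $2^j$ feasible matrices of rank at most $R(G)/2^j+2\rho$. So at most $\max\{1,2R(G)/\rho\}$ matrices of rank at most $3\rho$ suffice.

By the minimax theorem there are nonnegative edge weights $w_{ij}$, summing to one, such that the minimum of $\sum w_{ij}X'_{ij}$ over feasible $X'$ is $-\theta(G)$. The minimizers are exactly the optimal solutions of MAXCUT's relaxation with these weights. The matrix $X$ attains the minimum, so every matrix in the average attains it too. This proves Theorem 4.
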